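# A Dimension-Free Inverse Sumset Theorem and the Prediction Error of Constrained Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper proves an inverse theorem for sums of signals observed in Gaussian noise. Suppose that adding an independent copy of a bounded random vector raises its mutual information across the Gaussian channel by $d$. Then, after a subspace of dimension at most $24d$ is projected out, at most $8d$ nats of information remain. Neither convexity nor discreteness is assumed, and the constants do not depend on the ambient dimension. One consequence is a weak polynomial Freiman–Ruzsa theorem for Euclidean covering numbers, which has the known theorem for finite sets as a limit. Another concerns linear regression with Gaussian noise of known level. For every design and every $\ell_q$-ball, $0<q\le1$, some convex regularizer attains the minimax prediction risk of that design within a factor $O(1+q^{-1}\log(1/q))$. It can serve as a penalty or, if its value at the true parameter is known, as a constraint. For penalties, a factor of order $1/q$ is unavoidable. The regularizer depends on the design, the ball and the noise level, and no efficient algorithm is claimed.**

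## I. Introduction

### A. Problem Formulation

Let $X\in\mathbb R^{n\times p}$ be any fixed matrix, and suppose that we observe
$$y=X\beta^*+\sigma w,$$
where $w$ is standard Gaussian and $\sigma>0$ is known. The parameter $\beta^*$ lies in a known non-empty compact set $\Theta$, which need not be convex. The leading example is the class of *weakly sparse* vectors $\{\beta:\sum_i|\beta_i|^q\le C_q\}$, $0<q\le1$.

Write $f_n(\beta):=\frac1{2n}\|y-X\beta\|_2^2$. A convex function $\Omega:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ defines a constrained and a penalized estimator,
$$\hat\beta_c\in\arg\min_\beta\{f_n(\beta):\Omega(\beta)\le c\},\qquad \hat\beta\in\arg\min_\beta\{f_n(\beta)+\Omega(\beta)\}.\tag{1}$$
The lasso takes $\Omega$ proportional to the $\ell_1$-norm.

Since $X$ is arbitrary, $\beta^*$ may not be identifiable, and we measure the error in $X\beta^*$. The benchmark is the minimax risk *for the given design*,
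$$\mathcal R(X,\Theta):=\inf_{\tilde\theta}\sup_{\beta^*\in\Theta}\frac1n\mathbb E\|\tilde\theta(y)-X\beta^*\|_2^2.$$

This paper asks what property of a non-convex class lets a convex program reach this benchmark. For weakly sparse classes, the answer is that the sum of two signals is not much more complex than one signal. The main task is to turn this into geometric structure.

### B. Related Work

Zerbib, Li, Hsieh and Cevher [1] showed that the constrained lasso estimates a weakly sparse parameter at the minimax rate of [2] when $c=\|\beta^*\|_1$, and bounded the cost of a larger $c$. They assume a relaxed restricted strong convexity condition. Without conditions of this kind, every coordinate-separable convex penalty can be far from optimal, even for prediction [3]. Least squares over a convex parameter set can also be far from minimax [4].

The rates in [2], [5] are sharp for the worst design. Optimality for each design was studied by Zhang [6]. His estimator copies the data on a subspace and fits the projected $\ell_q$-hull on its complement. Its worst-case ratio to the minimax risk was recently shown to be of exact order $(\log p/\log\log p)^{(2-q)/(4-q)}$ [7]. Multiscale testing procedures are minimax up to constants on star-shaped sets [8]. For $q<1$, neither method is a convex program.

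In additive combinatorics, the weak polynomial Freiman–Ruzsa theorem concerns finite sets $\mathcal A\subset\mathbb Z^n$ with $|\mathcal A+\mathcal A|\le K|\mathcal A|$. It states that a $K^{-O(1)}$ fraction of $\mathcal A$ lies in an affine subspace of dimension $O(\log K)$. Gowers, Green, Manners and Tao [9] proved it by settling Marton's conjecture over $\mathbb F_2$ and using the reduction modulo $2$ in [10]. That result does not apply directly to noisy signals, since rounding to a lattice can multiply $K$ by $e^{O(n)}$. Inverse theorems at finite resolution, such as Hochman's [11], have constants that depend on the dimension. Sumset inequalities for differential entropy were developed in [12].

### C. Contributions

The main result, Theorem IV.1, is an inverse theorem that holds for every bounded random vector, tolerates noise, and has no dependence on the dimension. It implies the following.

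- Let $\mathcal T\subset\mathbb R^n$ be compact and $K>1$. Suppose that the $\varepsilon$-covering number of $\mathcal T+\mathcal T$ is at most $K$ times the $2\varepsilon$-covering number of $\mathcal T$. Then $\mathcal T$ lies within $18\varepsilon$ of $K^{36}$ translates of one subspace of dimension at most $48\log K$ (Corollary 2).
- For every design, compact $\Theta$ and known $\sigma$, there is a convex $\Omega$ for which the prediction risks in (1) are bounded by a doubling constant of $X\Theta/\sigma$. The constrained estimator requires $c\ge\Omega(\beta^*)$ and pays an additional $8(c-\Omega(\beta^*))$ (Corollary 3).
- On weakly sparse classes, the doubling term is within a factor $O(1+q^{-1}\log(1/q))$ of $\mathcal R(X,\Theta)$ (Corollary 4). For some designs, every convex penalty loses a factor of order $1/q$ (Proposition IV.1).

## II. Notation and Basic Definitions

Logarithms are natural, and $C$ denotes a universal constant that may change between occurrences. The unit $\ell_q$-ball is $\mathcal B_q$. The orthogonal projection onto a subspace $\mathcal E$ is $P_{\mathcal E}$. A *contraction* is a matrix of operator norm at most $1$. The least number of closed Euclidean balls of radius $\varepsilon$ that cover $\mathcal T$ is $N(\mathcal T,\varepsilon)$.

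The letter $g$ denotes a standard Gaussian vector independent of the signals. The random vectors $\xi,\zeta,\psi$ are always bounded, and $\xi'$ is an independent copy of $\xi$.

**Definition II.1.** With $I(\cdot\,;\cdot)$ denoting mutual information, set
$$\mathcal I(\xi):=I(\xi;\xi+g),\qquad \Sigma_\xi(s):=\mathbb E\operatorname{Cov}(\xi\mid\sqrt s\,\xi+g),\qquad m_\xi(s):=\operatorname{tr}\Sigma_\xi(s).$$

Thus $m_\xi(s)$ is the Bayes risk at signal-to-noise ratio $s$, and $\Sigma_{\sqrt s\xi}(t)=s\,\Sigma_\xi(st)$.

**Proposition II.1.** *Let $\xi$ and $\zeta$ be independent.*

1. *The gradient of $H\mapsto\mathcal I(H\xi)$ is $H\,\mathbb E\operatorname{Cov}(\xi\mid H\xi+g)$. In particular, $\mathcal I(\sqrt s\,\xi)=\frac12\int_0^s m_\xi(t)\,dt$.*
2. *$\Sigma_\xi(s)$ is non-increasing in $s$ in the semidefinite order. Also $m_{\xi+\zeta}\ge m_\xi$, and hence $\mathcal I(\xi+\zeta)\ge\mathcal I(\xi)$.*
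3. *$\mathcal I(\xi+\zeta)-\mathcal I(\xi)=I(\zeta;\xi+\zeta+g)$.*
4. *Applying the same contraction to $\xi$ and $\zeta$ increases neither $\mathcal I(\xi)$ nor $\mathcal I(\xi+\zeta)-\mathcal I(\xi)$.*
5. *For every fixed $x$, $\;-\log\mathbb E e^{-\|\xi-\xi'\|_2^2/8}\le\mathcal I(\xi)\le\frac12\mathbb E\|\xi-x\|_2^2$.*
6. *$\mathcal I$ is weakly continuous on the laws supported in a fixed compact set.*

*Proof.* Item 1 is the real-valued form of the identities in [13], [14]. Item 2 holds because further conditioning reduces the expected conditional covariance; for its second part, condition also on $\zeta$. Item 3 is the chain rule. Item 4 is data processing, since $Wg+(\mathrm{Id}-WW^T)^{1/2}g'$ is standard Gaussian for a contraction $W$.

The lower bound in item 5 is the cutoff-rate bound [15], and the upper bound follows from item 1. Item 6 follows by dominated convergence in the differential entropy of $\xi+g$. □

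## III. Noisy Doubling Constant

### A. Definition of the Noisy Doubling Constant

**Definition III.1.** The *noisy doubling constants* of a random vector $\xi$ and of a non-empty compact set $\mathcal T$ are
$$d(\xi):=\mathcal I(\xi+\xi')-\mathcal I(\xi),\qquad D(\mathcal T):=\min_\xi\sup_\zeta\{\mathcal I(\xi+\zeta)-\mathcal I(\xi)\}.$$
In the second formula, $\xi$ and $\zeta$ are independent and take values in $\mathcal T$.

The minimum exists, because the supremum is lower semicontinuous in the law of $\xi$ by Proposition II.1(6). The next two propositions bound $D$.

**Proposition III.1.** *For every compact $\mathcal T$ and all $\varepsilon,\sigma>0$,*
$$D(\mathcal T/\sigma)\le\log\frac{N(\mathcal T+\mathcal T,\varepsilon)}{N(\mathcal T,2\varepsilon)}+\frac{\varepsilon^2}{2\sigma^2}.$$

*Proof.* Let $\xi$ be uniform on a maximal subset of $\mathcal T$ whose pairwise distances exceed $2\varepsilon$. This subset has at least $N(\mathcal T,2\varepsilon)$ points. Let $\zeta\in\mathcal T$ be independent of $\xi$. Fix an optimal $\varepsilon$-covering of $\mathcal T+\mathcal T$, and let $z$ be the center nearest to $\xi+\zeta$.

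Given $\zeta$, the center $z$ determines $\xi$. Hence $I(\zeta;z)$ is at most the logarithm in the statement. With $Y:=(\xi+\zeta)/\sigma+g$,
$$I(\zeta;Y)\le I(\zeta;z)+I(\xi+\zeta;Y\mid z).$$
The last term is at most $\varepsilon^2/(2\sigma^2)$ by Proposition II.1(5). □

**Definition III.2.** Let $0<q\le1$. A set $\mathcal T$ is *$q$-convex* if $ax+bx'\in\mathcal T$ whenever $x,x'\in\mathcal T$, $a,b\ge0$ and $a^q+b^q\le1$.

Weakly sparse classes and Schatten-$q$ balls are $q$-convex, as are all their linear images. Let
$$R(\mathcal T):=\inf_{\tilde\theta}\sup_{\theta\in\mathcal T}\mathbb E\|\tilde\theta(\theta+g)-\theta\|_2^2,\qquad L_q:=4+q^{-1}\log(1/q).$$

**Proposition III.2.** *If $\mathcal T$ is compact and $q$-convex, then $D(\mathcal T)\le L_qR(\mathcal T)$.*

*Proof.* Put $\eta:=q^{1/q}$. Then $\eta\mathcal T\subseteq\mathcal T$ and $\mathcal T+\eta\mathcal T\subseteq(1+q)^{1/q}\mathcal T\subseteq e\mathcal T$. Let $\xi$ maximize $\mathcal I$ among random vectors in $\eta\mathcal T$. For any independent $\zeta\in\mathcal T$, write $\xi+\zeta=e\psi$ with $\psi\in\mathcal T$. Then
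$$\mathcal I(\xi+\zeta)-\mathcal I(\xi)\le\mathcal I(e\psi)-\mathcal I(\eta\psi)=\frac12\int_{\eta^2}^{e^2}m_\psi(s)\,ds.$$
For $s\le1$ we have $\sqrt s\,\psi\in\mathcal T$, so $s\,m_\psi(s)\le R(\mathcal T)$. For $s\ge1$ we have $m_\psi(s)\le m_\psi(1)\le R(\mathcal T)$. The right-hand side is therefore at most $\big(\log(1/\eta)+(e^2-1)/2\big)R(\mathcal T)$. □

### B. Discussions

There are two simple ways for $d(\xi)$ to be small. The signal may carry little information, since $d(\xi)\le\mathcal I(\xi)$. Or it may fill a low-dimensional region: the uniform law on a $k$-dimensional cube has $d(\xi)\le k/2$, however large the cube is. Theorem IV.1 shows that every signal with small $d(\xi)$ splits into a low-dimensional part and a low-information part. The proof has three steps.

1. At one noise level, we examine how far the posterior mean is from being additive. This bounds the decrease of the Bayes risk by a doubling term and a term quadratic in $\Sigma_\xi$.
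2. We integrate over noise levels. The bound is useful if the averaged matrix $\Sigma_\xi$ has no large eigenvalue.
3. We contract the signal in a few directions so that this condition holds.

The first step builds on the estimation-theoretic proof of the entropy power inequality [16], and on the use of Hermite expansions for nearly additive score functions by Brown and Barron [17], [18]. The third is modeled on determinant-extremal positions of convex bodies [19].

## IV. Main Result and Its Implications

**Theorem IV.1.** *For every bounded random vector $\xi$ in $\mathbb R^n$, there is a linear subspace $\mathcal E$ such that*
$$\dim\mathcal E\le24\,d(\xi),\qquad \mathcal I(P_{\mathcal E^\perp}\xi)\le8\,d(\xi).$$

*Proof.* See Section V-A. □

**Corollary 1.** *Let $\mathcal T\subset\mathbb R^n$ be compact, and let $D:=D(\mathcal T)$. There are a subspace $\mathcal E$ and a finite set $\mathcal S\subseteq P_{\mathcal E^\perp}\mathcal T$ such that*
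$$\dim\mathcal E\le24D,\qquad\log|\mathcal S|\le18D,\qquad\mathcal T\subseteq\mathcal S+\mathcal E+18\sqrt D\,\mathcal B_2.$$

*Proof.* See Section V-B. □

**Corollary 2.** *Let $\mathcal T\subset\mathbb R^n$ be compact, $\varepsilon>0$ and $K>1$. If*
$$N(\mathcal T+\mathcal T,\varepsilon)\le K\,N(\mathcal T,2\varepsilon),$$
*then $\mathcal T$ is covered by at most $K^{36}$ translates of $\mathcal E+18\varepsilon\mathcal B_2$, for some subspace $\mathcal E$ of dimension at most $48\log K$.*

*Proof.* Take $\sigma^2=\varepsilon^2/(2\log K)$. Proposition III.1 gives $D(\mathcal T/\sigma)\le2\log K$. Apply Corollary 1 and rescale. □

*Remark.* A finite set $\mathcal A$ with $|\mathcal A+\mathcal A|\le K|\mathcal A|$ satisfies the hypothesis for all small $\varepsilon$. Let $\varepsilon\to0$ along a sequence on which the subspaces converge and the induced partition of $\mathcal A$ is constant. Then $\mathcal A$ is covered by $K^{36}$ translates of the limiting subspace. This recovers the weak polynomial Freiman–Ruzsa theorem of [9], [10] without using Marton's conjecture.

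We now return to the regression model of Section I-A.

**Corollary 3.** *Let $X$ be any design, let $\Theta$ be compact, and put $D:=D(X\Theta/\sigma)$. There is a closed convex function $\Omega$, finite on $\Theta$ and depending only on $(X,\Theta,\sigma)$, with the following property. For every $\beta^*\in\Theta$ and every $c\ge\Omega(\beta^*)$, the estimators in (1) exist and satisfy*
$$\frac1n\mathbb E\|X(\hat\beta-\beta^*)\|_2^2\le\frac{C\sigma^2D}{n},\tag{2}$$
$$\frac1n\mathbb E\|X(\hat\beta_c-\beta^*)\|_2^2\le\frac{C\sigma^2D}{n}+8\big(c-\Omega(\beta^*)\big).\tag{3}$$

*Proof.* See Section V-C. □

**Corollary 4.** *If in addition $\Theta$ is $q$-convex for some $q\in(0,1]$, then*
$$C^{-1}\mathcal R(X,\Theta)\le\frac{\sigma^2D}{n}\le L_q\,\mathcal R(X,\Theta).$$
*Hence the prediction risks of $\hat\beta$, and of $\hat\beta_c$ with $c=\Omega(\beta^*)$, are at most $CL_q\mathcal R(X,\Theta)$ throughout $\Theta$.*

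*Proof.* The first inequality follows from (2). The second is Proposition III.2, because $\mathcal R(X,\Theta)=\sigma^2R(X\Theta/\sigma)/n$. □

For prediction, the two conclusions of [1] thus hold for every design once the $\ell_1$-norm is replaced by $\Omega$. The exact radius gives the minimax rate under weak sparsity, and an over-estimated radius adds at most a term proportional to the excess. The next proposition shows that the dependence on $q$ for penalties is sharp up to the factor $\log(1/q)$.

**Proposition IV.1.** *Let $0<q\le1/6$ and $\sigma=1$. There is a design $X$ such that, for every convex $\Omega$ for which $\hat\beta$ exists for all $y$,*
$$\sup_{\beta^*\in\mathcal B_q}\frac1n\mathbb E\|X(\hat\beta-\beta^*)\|_2^2\ge\frac1{Cq}\,\mathcal R(X,\mathcal B_q).$$

*Proof.* See Section V-D. □

## V. Proofs

### A. Proof of Theorem IV.1

**Proposition V.1.** *For every bounded $\xi$,*
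$$m_\xi(\tfrac12)-m_\xi(1)\le2\big[m_{\xi+\xi'}(\tfrac12)-2m_\xi(1)\big]+\tfrac32\|\Sigma_\xi(1)\|_F^2.\tag{4}$$

*Proof.* In this proof, $\|U\|^2:=\mathbb E\|U\|_2^2$ and $\Sigma:=\Sigma_\xi(1)$. Let $(\xi_1,g_1)$ and $(\xi_2,g_2)$ be independent copies of $(\xi,g)$. Define
$$y_i:=\xi_i+g_i,\quad\mu_i:=\mathbb E[\xi_i\mid y_i],\quad\bar\mu_i:=\mathbb E[\mu_i\mid\xi_i],\quad u_i:=\mu_i-\bar\mu_i,\quad V:=\|u_i\|^2.$$
Also define
$$M:=\mathbb E[\xi_1+\xi_2\mid y_1+y_2],\qquad r:=\mu_1+\mu_2-M.$$
The noise in $y_1+y_2$ has variance $2$, and $\mu_1+\mu_2=\mathbb E[\xi_1+\xi_2\mid y_1,y_2]$. By Pythagoras' theorem,
$$\|r\|^2=m_{\xi+\xi'}(\tfrac12)-2m_\xi(1).\tag{5}$$

Let $g_+:=(g_1+g_2)/\sqrt2$, and let $Q$ denote conditional expectation given $(\xi_1,\xi_2,g_+)$. It fixes $M$, $\bar\mu_1$ and $\bar\mu_2$. Hence
$$\|r\|^2=\Delta_1+\Delta_2,\qquad\Delta_1:=\|(\mathrm{Id}-Q)(u_1+u_2)\|^2,\qquad\Delta_2:=\|Qr\|^2.$$

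*We first bound $V$.* Given $\xi_i$, expand $u_i$ in Hermite polynomials of $g_i$:
$$u_i=\sum_{k\ge1}F_k(\xi_i,g_i),$$
where $F_k(x,\cdot)$ is the component of degree $k$. Put $V_k:=\|F_k(\xi_i,g_i)\|^2$, so that $\sum_kV_k=V$. The correlation between $g_i$ and $g_+$ is $2^{-1/2}$, so Mehler's formula gives
$$Qu_i=\sum_{k\ge1}2^{-k/2}F_k(\xi_i,g_+).$$
In particular, $v:=\|Qu_i\|^2\le V/2$.

The linear component is $F_1(x,g)=A(x)g$, where $A(x)=\mathbb E[\mu_1g_1^T\mid\xi_1=x]$. Its mean is
$$\mathbb EA(\xi_1)=\mathbb E[\mu_1(y_1-\xi_1)^T]=\mathbb E[\xi_1\xi_1^T]-\mathbb E[\mu_1\mu_1^T]=\Sigma.$$
By independence of $\xi_1$ and $\xi_2$, degree one contributes
$$\tfrac12\mathbb E\|A(\xi_1)+A(\xi_2)\|_F^2=V_1+\|\Sigma\|_F^2$$
to $\|Q(u_1+u_2)\|^2$. Each degree $k\ge2$ contributes at most $2^{-k}\cdot4V_k\le V_k$. Therefore $\|Q(u_1+u_2)\|^2\le V+\|\Sigma\|_F^2$. Since $\|u_1+u_2\|^2=2V$, we obtain
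$$V\le\Delta_1+\|\Sigma\|_F^2.\tag{6}$$

*We next estimate $\xi_1$ at twice the noise variance.* Observing $(y_1+y_2,\xi_2)$ is equivalent to observing $\xi_1+g_1+g_2$ together with an independent vector. The Bayes risk for $\xi_1$ from this observation is thus $m_\xi(1/2)$, and one available estimator is $M-\bar\mu_2$.

This estimator is a function of $(y_1,\xi_2,g_2)$. Given these variables, $\xi_1$ has mean $\mu_1$. Consequently,
$$m_\xi(\tfrac12)-m_\xi(1)\le\|\mu_1-M+\bar\mu_2\|^2=\|r-u_2\|^2.$$
Since $(\mathrm{Id}-Q)(r-u_2)=(\mathrm{Id}-Q)u_1$,
$$\|r-u_2\|^2=V-v+\|Qr-Qu_2\|^2\le V+v+2\Delta_2\le\tfrac32V+2\Delta_2.$$
By (6), this is at most $2\|r\|^2+\frac32\|\Sigma\|_F^2$. Now use (5). □

For the second step, define
$$G_\xi:=\frac12\int_0^1\Sigma_\xi(s)\,ds.$$
This matrix is positive semidefinite, and $\operatorname{tr}G_\xi=\mathcal I(\xi)$.

**Proposition V.2.** *For every bounded $\xi$, $\;\operatorname{tr}G_\xi\le4d(\xi)+\frac32\operatorname{tr}(G_\xi^2)$.*

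*Proof.* Write $I_1(s):=\mathcal I(\sqrt s\,\xi)$ and $I_2(s):=\mathcal I(\sqrt s(\xi+\xi'))$. Applying (4) to $\sqrt s\,\xi$ and dividing by $2s$ gives
$$\tfrac12m_\xi(s/2)-\tfrac12m_\xi(s)\le m_{\xi+\xi'}(s/2)-2m_\xi(s)+\tfrac34s\|\Sigma_\xi(s)\|_F^2.\tag{7}$$
Since $\Sigma_\xi$ is non-increasing,
$$\int_0^1s\|\Sigma_\xi(s)\|_F^2\,ds\le\int_0^1\!\!\int_0^s\operatorname{tr}\big(\Sigma_\xi(t)\Sigma_\xi(s)\big)\,dt\,ds=2\operatorname{tr}(G_\xi^2).$$
Integrating (7) over $(0,1)$ therefore yields
$$2I_1(\tfrac12)-I_1(1)\le4\big[I_2(\tfrac12)-I_1(1)\big]+\tfrac32\operatorname{tr}(G_\xi^2).$$
Moreover, $0\le m_\xi\le m_{\xi+\xi'}$ implies
$$2\big[I_1(1)-I_1(\tfrac12)\big]\le4\big[I_2(1)-I_2(\tfrac12)\big].$$
The sum of the last two inequalities is the claim. □

The third step makes the quadratic term small.

**Proposition V.3.** *For every bounded $\xi$, there is a symmetric matrix $W$ with $0\prec W\preceq\mathrm{Id}$ such that, for $\mathcal E:=\operatorname{range}(\mathrm{Id}-W)$,*
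$$G_{W\xi}\preceq\tfrac13\mathrm{Id},\qquad\dim\mathcal E\le3\operatorname{tr}G_{W\xi}.$$

*Proof.* On the set of invertible contractions, consider
$$\Phi(W):=\frac12\int_0^1\mathcal I(\sqrt s\,W\xi)\frac{ds}{s}-\frac13\log|\det W|.$$
We have $0\le\mathcal I(\sqrt s\,W\xi)\le\frac s2\mathbb E\|\xi\|_2^2$, so the first term is bounded and continuous. The second tends to infinity as $W$ approaches a singular matrix. Hence a minimizer exists. Since $\Phi$ depends only on $W^TW$, we may take the minimizer $W$ to be symmetric positive definite.

Let $B$ be symmetric and $\psi:=W\xi$. By Proposition II.1(1), the derivative of $\tau\mapsto\mathcal I(\sqrt s(\mathrm{Id}+\tau B)\psi)$ at $\tau=0$ is $s\operatorname{tr}(B\Sigma_\psi(s))$. The derivative is $O(s)$ uniformly for $\tau$ near zero, so we may differentiate under the integral:
$$\frac{d}{d\tau}\Phi\big((\mathrm{Id}+\tau B)W\big)\Big|_{\tau=0}=\operatorname{tr}(BG_\psi)-\tfrac13\operatorname{tr}B.$$
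This is non-negative whenever $(\mathrm{Id}+\tau B)W$ is a contraction for all small $\tau>0$.

The choice $B=-xx^T$ is allowed for every $x$, and gives $G_\psi\preceq\frac13\mathrm{Id}$. The choice $B=P_{\mathcal E}$ is also allowed, because $\mathcal E$ is spanned by the eigenvectors of $W$ with eigenvalue below $1$. It gives $\frac13\dim\mathcal E\le\operatorname{tr}(P_{\mathcal E}G_\psi)\le\operatorname{tr}G_\psi$. □

To prove the theorem, take $W$ and $\mathcal E$ from Proposition V.3, and write $G:=G_{W\xi}$. Proposition II.1(4) gives $d(W\xi)\le d(\xi)$. By Proposition V.2,
$$\operatorname{tr}G\le4d(\xi)+\tfrac32\operatorname{tr}(G^2)\le4d(\xi)+\tfrac12\operatorname{tr}G.$$
Thus $\mathcal I(W\xi)=\operatorname{tr}G\le8d(\xi)$ and $\dim\mathcal E\le24d(\xi)$. Finally, $P_{\mathcal E^\perp}\xi=P_{\mathcal E^\perp}W\xi$, so $\mathcal I(P_{\mathcal E^\perp}\xi)\le\mathcal I(W\xi)$. □

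### B. Proof of Corollary 1

Let $\xi$ attain the minimum that defines $D$. Taking $\zeta=\xi'$ shows that $d(\xi)\le D$. Let $\mathcal E$ be given by Theorem IV.1, and put $P:=P_{\mathcal E^\perp}$. For every $\zeta\in\mathcal T$ independent of $\xi$, Proposition II.1(2) and (4) give
$$\mathcal I(P\zeta)\le\mathcal I(P\xi+P\zeta)\le\mathcal I(P\xi)+D\le9D=:\kappa.$$

If $\kappa=0$, then $P\mathcal T$ is a single point by Proposition II.1(5), and we are done. Otherwise, let $\mathcal S$ be a maximal subset of $P\mathcal T$ whose pairwise distances exceed $6\sqrt\kappa=18\sqrt D$. Maximality gives the required covering.

Let $k:=|\mathcal S|$. Proposition II.1(5), applied to the uniform law on $\mathcal S$, gives
$$e^{-\kappa}\le\frac1k+\Big(1-\frac1k\Big)e^{-4\kappa},\qquad\text{so}\qquad k\le e^\kappa\,\frac{1-e^{-4\kappa}}{1-e^{-3\kappa}}\le\frac43e^\kappa.$$
If $k\ge2$, then $4/3\le\sqrt k$, and so $\log k\le2\kappa=18D$. The same bound is trivial for $k=1$. □

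### C. Proof of Corollary 3

We need a convex function whose subdifferential is close to a typical noise vector at every point of $\mathcal S+\mathcal E$. This distance is known to control the denoising error [20]. For vertex-transitive polytopes, [21] uses the fact that all normal cones have equal Gaussian measure. Here equal measure is enforced by the weight-balancing argument of semi-discrete optimal transport [22].

**Proposition V.4.** *Let $\mathcal E$ be a subspace and $\mathcal S=\{z_1,\dots,z_k\}\subset\mathcal E^\perp$. There is a closed convex function $h$, finite on $\mathcal S+\mathcal E$, such that*
$$\mathbb E\operatorname{dist}^2(g,\partial h(z))\le\dim\mathcal E+2\log k\qquad\text{for all }z\in\mathcal S+\mathcal E.$$

*Proof.* For $a\in\mathbb R^k$, let $\phi_a(v):=\max_i\{\langle v,z_i\rangle-a_i\}$, and consider
$$a\mapsto\mathbb E\phi_a(g)+k^{-1}\textstyle\sum_ia_i.$$
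This function is unchanged when a constant is added to all $a_i$. It is at least $k^{-1}\sum_ia_i$ when $\min_ia_i=0$. Hence it has a minimizer $a$.

Ties in the maximum have probability zero. The first-order condition therefore says that each cell
$$\mathcal A_i:=\{v\in\mathcal E^\perp:\phi_a(v)=\langle v,z_i\rangle-a_i\}$$
has standard Gaussian measure $1/k$ in $\mathcal E^\perp$.

Define $h(x):=\sup_{v\in\mathcal E^\perp}\{\langle v,x\rangle-\phi_a(v)\}$. For $z\in z_i+\mathcal E$ and $v\in\mathcal A_i$, we have $h(z)\le a_i$ and $h(x)\ge a_i+\langle v,x-z\rangle$ for all $x$. Thus $\mathcal A_i\subseteq\partial h(z)$.

Talagrand's inequality [23] states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ for the standard Gaussian law $\gamma$. Apply it in $\mathcal E^\perp$ with $\nu=\gamma(\cdot\mid\mathcal A_i)$. It gives $\mathbb E\operatorname{dist}^2(P_{\mathcal E^\perp}g,\mathcal A_i)\le2\log k$. The component $P_{\mathcal E}g$ adds $\dim\mathcal E$. □

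Both estimators depend on $y$ only through its projection onto the range of $X$, so we work in that space. After division by $\sigma$, the observation is $\theta^*+g$ with $\theta^*\in\mathcal T:=X\Theta/\sigma$. Take $\mathcal E,\mathcal S$ from Corollary 1 and $h$ from Proposition V.4. Put $\varepsilon:=18\sqrt D$ and
$$\Omega_0(x):=\min_{\|u\|_2\le\varepsilon}h(x+u),\qquad\Omega(\beta):=\frac{\sigma^2}{n}\,\Omega_0(X\beta/\sigma).$$
The function $\Omega_0$ is closed, convex and finite on $\mathcal T$. Hence the minimizers in (1) exist.

Fix $z\in\mathcal S+\mathcal E$ with $\|z-\theta^*\|_2\le\varepsilon$. Let $v$ be the point of $\partial h(z)$ nearest to $g$, and put $\rho:=\|g-v\|_2$. Then $\mathbb E\rho^2\le60D$.

*The penalized estimator.* Let $x:=z+\varepsilon v/\|v\|_2$, or $x:=z$ if $v=0$. We have $\Omega_0(x)\le h(z)$, and for every $x'$,
$$\Omega_0(x')\ge h(z)+\langle v,x'-z\rangle-\varepsilon\|v\|_2=h(z)+\langle v,x'-x\rangle.$$
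So $v\in\partial\Omega_0(x)$, and the proximal map of $\Omega_0$ sends $x+v$ to $x$. This map is $1$-Lipschitz and sends $\theta^*+g$ to $X\hat\beta/\sigma$. Therefore
$$\|X\hat\beta/\sigma-\theta^*\|_2\le2\|x-\theta^*\|_2+\rho\le4\varepsilon+\rho,$$
which proves (2).

*The constrained estimator.* Put $c_0:=nc/\sigma^2$ and $\delta:=c_0-\Omega_0(\theta^*)\ge0$. Let $\check\theta$ be the projection of $\theta^*+g$ onto $\{h\le c_0\}$, and let $t:=\|\check\theta-\theta^*\|_2$. Since $\{\Omega_0\le c_0\}=\{h\le c_0\}+\varepsilon\mathcal B_2$, the fit $X\hat\beta_c/\sigma$ lies within $\varepsilon$ of $\check\theta$.

Choose a deterministic $\theta^\circ$ within $\varepsilon$ of $\theta^*$ with $h(\theta^\circ)=\Omega_0(\theta^*)\le c_0$. Comparing the residuals of $\check\theta$ and $\theta^\circ$ gives
$$t^2\le\varepsilon^2+2\langle g,\check\theta-\theta^\circ\rangle.$$
Since $h(z)\ge\Omega_0(\theta^*)$, we have $\langle v,\check\theta-z\rangle\le c_0-h(z)\le\delta$. Hence
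$$\langle g,\check\theta-\theta^\circ\rangle\le\rho(t+\varepsilon)+\delta+\langle g,z-\theta^\circ\rangle.$$
The last term has mean zero. Using $2\rho t\le t^2/2+2\rho^2$ and $2\rho\varepsilon\le\rho^2+\varepsilon^2$, we get
$$\mathbb Et^2\le4\varepsilon^2+6\,\mathbb E\rho^2+4\delta.$$
Thus $\mathbb E\|X\hat\beta_c/\sigma-\theta^*\|_2^2\le2\mathbb Et^2+2\varepsilon^2\le CD+8\delta$, which is (3). □

### D. Proof of Proposition IV.1

Let $n:=\lfloor1/q\rfloor-2$, so that $n\ge1/(2q)$. Let $X$ have the $2^n$ columns
$$x_\omega:=(2^j\omega_j)_{j=1}^n,\qquad\omega\in\{-1,1\}^n.$$

*The minimax risk is at most $C/n$.* If $\beta\in\mathcal B_q$, every entry other than a largest one has modulus at most $2^{-1/q}$. These entries have total modulus at most $(2^{-1/q})^{1-q}=2^{1-1/q}$. Since $\|x_\omega\|_2\le2^{n+1}$, we can write $X\beta=tx_\omega+u$ with $t\in[0,1]$ and $\|u\|_2\le1$.

Consider the estimator $\tilde\theta_j:=2^{j-n}|y_n|\operatorname{sign}(y_j)$. It satisfies
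$$|\tilde\theta_j-t2^j\omega_j|\le2^{j-n}(1+|w_n|)+2t2^j\,\mathbf 1\{|w_j|\ge t2^j-1\}.$$
The sum $\sum_j(t2^j)^2\,\mathbb P\{|w_j|\ge t2^j-1\}$ is bounded uniformly in $t$ and $n$. Hence $\mathbb E\|\tilde\theta-X\beta\|_2^2\le C$.

*Every convex penalty has worst-case prediction risk at least $1/3$.* The map $F(y):=X\hat\beta$ is $1$-Lipschitz, by monotonicity of $\partial\Omega$. Fix $j$ and $\omega$ with $\omega_j=1$, and let $y=x_\omega+w$. Let $y'$ be $y$ with its $j$-th coordinate negated. Then $y'$ is distributed as an observation of $x_{\omega'}$, where $\omega'$ is $\omega$ with its $j$-th sign reversed.

On the event $-2\le w_j\le0$, we have $F_j(y)-F_j(y')\le2(2^j+w_j)$. On that event it follows that
$$(F_j(y)-2^j)^2+(F_j(y')+2^j)^2\ge2w_j^2.$$
Averaged over $\omega$, the mean squared error in coordinate $j$ is therefore at least $\mathbb E[w_j^2\mathbf 1\{-2\le w_j\le0\}]>1/3$. Every $x_\omega$ lies in $X\mathcal B_q$, so averaging over $j$ gives the claim.

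The ratio of the two risks is at least $n/C\ge1/(2Cq)$. □

## VI. Discussions

Corollary 1 also shows how to remove the logarithmic loss in [6], [7]. In units of the noise level, keep $P_{\mathcal E}y$ and replace $P_{\mathcal E^\perp}y$ by its nearest point $\hat z$ in the finite set $\mathcal S$. If $z\in\mathcal S$ is within $\varepsilon=18\sqrt D$ of the projected mean, then $\|\hat z-z\|_2$ is at most $2\varepsilon$ plus twice the largest modulus of $|\mathcal S|-1$ standard normal variables. The risk is thus $O(\dim\mathcal E+\varepsilon^2+\log|\mathcal S|)=O(D)$. Fitting a net of the projected $\ell_q$-hull, in place of the whole hull, is therefore minimax within a factor $CL_q$.

The doubling constant gives a sufficient condition for accurate convex estimation, but not a necessary one. A large, widely spaced, generic subset of a line has large $D$ and is easy to estimate. For the same reason, the converse of Theorem IV.1 fails. The theorem also says nothing about arithmetic structure inside $\mathcal E$, so it does not address the strong polynomial Freiman–Ruzsa conjecture over the integers.

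The regularizer in Corollary 3 uses up to $e^{18D}$ points, so the result concerns what convex programs can achieve statistically and not their running time. It bounds the prediction error only. Whether the factor $\log(1/q)$ in Corollary 4 can be removed is left open.

## References

[1] N. Zerbib, Y.-H. Li, Y.-P. Hsieh, and V. Cevher, "Estimation error of the constrained lasso," in *Proc. 54th Allerton Conf.*, 2016.

[2] G. Raskutti, M. J. Wainwright, and B. Yu, "Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," arXiv:1503.03188.

[4] S. Chatterjee, "A new perspective on least squares under convex constraint," *Ann. Stat.*, vol. 42, 2014.

[5] Z. Wang, S. Paterlini, F. Gao, and Y. Yang, "Adaptive minimax estimation over sparse $\ell_q$-hulls," arXiv:1108.1961.

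[6] L. Zhang, "Nearly optimal minimax estimator for high-dimensional sparse linear regression," *Ann. Stat.*, vol. 41, 2013.

[7] L. Zhang, "Sharp worst-case minimax risk bounds for projected nearest neighbor estimators," arXiv:2612.45530.

[8] A. Prasadan and M. Neykov, "Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints," preprint, 2024.

[9] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. Math.*, vol. 201, 2025.

[10] B. Green, F. Manners, and T. Tao, "Sumsets and entropy revisited," arXiv:2306.13403.

[11] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb R^d$," arXiv:1503.09043.

[12] I. Kontoyiannis and M. Madiman, "Sumset and inverse sumset inequalities for differential entropy and mutual information," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[13] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

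[14] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[15] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[16] S. Verdú and D. Guo, "A simple proof of the entropy-power inequality," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[17] L. D. Brown, "A proof of the central limit theorem motivated by the Cramér–Rao inequality," in *Statistics and Probability: Essays in Honor of C. R. Rao*. North-Holland, 1982.

[18] A. R. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, vol. 14, 1986.

[19] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, 1989.

[20] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, vol. 16, 2016.

[21] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

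[22] F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, vol. 20, 1998.

[23] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.
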